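\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\df}{\mathfrak d}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}

\title{The Curse of Dimensionality for Fokker--Planck Scores:\\
Lipschitz Drift, Bounded Horizons, and Typical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion in $\R^d$ with Lipschitz drift can be simulated at a cost
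polynomial in $d$. A generative model with a nonlinear forward drift also
needs the score $\nabla\log u$ of the solution of the Fokker--Planck equation.
We ask whether this score can be computed from local information about the
drift, at least at points drawn from $u$ itself.

We prove that in general it cannot. Start from a point mass, fix the time
horizon, and let the drift be divergence-free with a universal Lipschitz
constant. The score then has size $O(\sqrt d)$, yet approximating it within
$d^{1/2-\eta}$ at a typical point takes $\exp(d^{c\eta})$ drift evaluations.
The bound is unconditional and holds for all adaptive randomized algorithms.
It extends to accurate evaluation of $\log u$ and to sampling one short step
of the reverse process. The proof stops the diffusion just beyond the decoding
threshold of an analog code that the drift has built. We also show that the
horizon cannot be shortened by more than a logarithmic factor: if the product
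of the Lipschitz constant and the horizon is at most $c/\log d$, then the
log-density and the score at typical points can be computed in polynomial
time, with no further spatial smoothness of the drift.
\end{abstract}

\noindent\textbf{Keywords}: Fokker--Planck equation, Score-based models,
Curse of dimensionality, Divergence-free drift, Query complexity

\section{Introduction}\label{sec:intro}

For a linear forward process, the transition density of a diffusion model and
its score are given by Gaussian formulas. For a nonlinear drift $f$ they are
defined only through the Fokker--Planck equation
\begin{equation}\label{eq:fp}
 \partial_\tau u=\Delta u-\nabla\cdot(fu).
\end{equation}
Bai, Du, Lai and Jia~\cite{Bai} ask how much of this solution can be obtained
from local information, what the divergence-free part of the drift does to it,
and how to handle regions of low density. They derive heat-ball identities for
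$u$, $\log u$, $u\log u$ and $\nabla\log u$, and observe that those for the
log-density and the score stay accurate in high dimension. These experiments
take the solution on the heat ball as given. Their walks, which use only the
drift and the initial data, are tested in dimension two. Whether an unknown
score can be recovered from the drift in high dimension is left open.

There are good reasons to expect that it can. Expectations under $u$ are
computed by Monte Carlo at polynomial cost, and the curse of dimensionality
has been overcome even for semilinear parabolic equations with Lipschitz
nonlinearities~\cite{MLP}. At an adversarial point of very low density one may
expect trouble, since the relevant paths are rare. A generative model,
however, needs the score at points drawn from $u$, and there the usual device
of hiding a feature of $f$ on a set of tiny probability has no effect. Nor can
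the drift split the state into many well separated pieces and treat them
independently. At a bounded time the state is a Lipschitz image of Brownian
motion, so it has dimension-free Gaussian concentration.

We show that the curse is nevertheless present. With a point mass as initial
law, unit horizon, and a divergence-free drift of universally bounded
Lipschitz constant, the score at a typical point requires exponentially many
evaluations of $f$ in a power of $d$ (Theorem~\ref{thm:lower}). This remains
so when the permitted error is almost as large as the score. No choice of
local identity, walk, gauge or learning method avoids the obstruction, provided
that it accesses the drift through local evaluations.

The construction uses the fact that a concentrated law can have a fragmented
\emph{posterior}. The drift first wraps a Gaussian vector onto a folded
manifold and then erases the original. At a critical time the state abruptly
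ceases to determine the sheet from which it came. We end the process just
after that time. The endpoint then leaves a list of possible sheets, long
enough to defeat guessing and short enough to be resolved by a very weak
signal. Slightly earlier, the sheet is still a Lipschitz function of the
state. The drift can therefore read it and emit such a signal through random
tables. The exact score decodes the signal, whereas an algorithm does not know
which table entries to inspect.

A complementary result shows how early this can happen. Below the horizon
$c/\log d$, the log-density and score at typical points are computable in
polynomial time for every Lipschitz drift (Theorem~\ref{thm:upper}). Thus the
onset of the curse is located up to one logarithmic factor.

Section~\ref{sec:setup} states the results. Sections~\ref{sec:label}
and~\ref{sec:tables} prove the lower bound. Section~\ref{sec:short} proves the
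upper bound, with two lemmas deferred to the appendices.

\paragraph{Other related work.}
Blanchet, Jin and Liu~\cite{BJL} simulate elliptic diffusions and bridges
exactly from coefficient values, with constants that may depend on the
dimension. Boffi and Vanden-Eijnden~\cite{BV} learn Fokker--Planck scores
numerically. Xun and Price~\cite{XP} prove polynomial lower bounds for
sampling when the score is the oracle. Gupta et al.~\cite{Gupta} show that
posterior sampling is hard for specially designed priors, under a
cryptographic assumption. Our lower bound has a trivial initial law and no
complexity assumption.

Its ingredients have classical sources: the threshold effect of folded analog
codes~\cite{Shannon}, error exponents and sharp decoding
thresholds~\cite{Gallager,TZ}, robustness through Gaussian
smoothing~\cite{CRK}, and hyperplane hashing~\cite{Charikar}. The upper bound
combines annealing with weak Poincar\'e inequalities~\cite{RW}, following
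Huang, Mohanty, Rajaraman and Wu~\cite{HMRW}. It anneals along increasingly
precise observations, as Xun, Gupta and Price~\cite{XGP} do under
log-concavity assumptions. It also uses the covariance equation of stochastic
localization~\cite{Eldan} and a splitting into scales in the spirit
of~\cite{BBD}. Convexity near the true parameter is used for posterior
computation in~\cite{NW}.

\section{Problem setup and main results}\label{sec:setup}

We use the normalization of~\cite{Bai},
\[
 \dd X_\tau=f(X_\tau,\tau)\,\dd\tau+\sqrt2\,\dd W_\tau,\qquad X_0=0\in\R^d,
\]
whose density solves~\eqref{eq:fp}. Parabolic scaling turns an $L$-Lipschitz
drift on $[0,T]$ into an $LT$-Lipschitz drift on $[0,1]$. We therefore state
the results for $T=1$, and write $u$ for the density of $X_1$ and
$s=\nabla\log u$. Norms are Euclidean or operator norms.

Let $\mathcal F(L,M)$ consist of the drifts that are $L$-Lipschitz in $x$ and
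satisfy
\[
 |f(0,\tau)|\le M,\qquad
 |f(x,\tau)-f(x,\tau')|\le(1+|x|)\,|\vartheta(\tau)-\vartheta(\tau')|
\]
for some nondecreasing $\vartheta:[0,1]\to[0,M]$. An algorithm receives the
class parameters and a point $y\sim u$. It may be randomized, and it may
evaluate $f$ at adaptively chosen points. Each evaluation is a \emph{query}.
Probabilities refer to both $y$ and the randomness of the algorithm.

\begin{theorem}[Curse of dimensionality]\label{thm:lower}
There is a universal constant $L_0$ with the following property. Let
$0<\eta<1/20$ and $d\ge d_0(\eta)$. For every algorithm that makes at most
$\exp(d^{\eta/100})$ queries and returns a vector $\hat s$, there is a
divergence-free $f\in\mathcal F(L_0,d)$ such that
\[
 \PP\bigl(|\hat s-s(y)|\le d^{1/2-\eta}\bigr)\le\tfrac1{100}.
\]
Computation between queries is unrestricted.
\end{theorem}

\begin{corollary}[Log-density and reverse dynamics]\label{cor:lower}
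There is $c>0$ such that the following hold for large $d$, for algorithms with
at most $\exp(d^c)$ queries and divergence-free drifts in $\mathcal F(L_0,d)$.
\begin{enumerate}
\item[(a)] No algorithm returns, for every such drift, $\log u(y)$ within
$d^{-3}$ with probability $1-d^{-3}$.
\item[(b)] There is $h_d\le d^{-c}$ such that every algorithm for sampling
$X_{1-h_d}$ given $X_1=y$ has, for some such drift, mean total variation error
at least $0.99$.
\end{enumerate}
\end{corollary}

\begin{theorem}[Short horizons]\label{thm:upper}
There are universal $c,C>0$ with the following property. Let $0<\delta<1/2$,
$\Theta=d+M+1/\delta$ and $L\le c/\log\Theta$. An algorithm using at most
$\Theta^C$ queries, elementary real operations and random draws returns
$\hat v$ and $\hat s$ such that, for every $f\in\mathcal F(L,M)$,
\[
 \PP\bigl(|\hat v-\log u(y)|+|\hat s-s(y)|\le\delta\bigr)\ge1-\delta .
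\]
\end{theorem}

We record a standard identity. Shift the path by a constant vector times the
ramp $(\tau-1+r)_+/r$, apply Girsanov's theorem, and differentiate at zero
shift. This is allowed for Lipschitz $f$ because $X_\tau$ has a density. For
$0<r\le1$ it gives
\begin{equation}\label{eq:score}
 s(X_1)=\E\Bigl[R-\frac{W_1-W_{1-r}}{\sqrt2\,r}\Bigm|X_1\Bigr],\qquad
 R=\int_{1-r}^1\frac{\tau-1+r}{\sqrt2\,r}\,\nabla f(X_\tau,\tau)^{\!\top}\dd W_\tau,
\end{equation}
with $\E|R|^2\le L^2dr$. In particular $\E|s(y)|^2\le(1+L)^2d$. The output
$\hat s=0$ already has error $O(\sqrt d)$, so the exponent $1/2$ in
Theorem~\ref{thm:lower} is optimal.

\section{A label that is forgotten abruptly}\label{sec:label}

This section builds a diffusion whose state determines a label at one time and
leaves a list of possible labels shortly afterwards. Let $S$ be a large
universal constant, and put
\[
 m=\lfloor d/12\rfloor,\qquad \sigma^2=e^{2S}+1,\qquad \rho=S\sqrt m,\qquad
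 \mathbb B=\{z\in\R^m:|z|\le4\sigma\sqrt m\}.
\]
Here and in Section~\ref{sec:tables}, constants $c,C$ may depend on $S$, while
$C_0$ does not. Limits are as $m\to\infty$. The remaining parameters are
\[
 k=\lfloor m^{\eta/50}\rfloor,\quad r=k^{-6},\quad \lambda=r^8,\quad
 J=\lfloor m/k\rfloor,\quad K=\lambda^3m,\quad B=\lceil\lambda^4m\rceil .
\]
With $a\ll b$ meaning $a/b\to0$, they satisfy
\begin{equation}\label{eq:scales}
 \sqrt m\ll K\ll\lambda^2J\ll rm,\qquad 1\ll B,\qquad kB\ll K,\qquad
 d^{1/2-\eta}\ll\lambda\sqrt J .
\end{equation}

\subsection{A folded manifold}

\begin{lemma}[Folding]\label{lem:fold}
There is a $C_0\sqrt S$-Lipschitz map $g:\R^m\to\R^{9m}$ with
$|g|\le S^4\sqrt m$, smooth in $\mathbb B$ with $\|\nabla^2g\|\le1/(S\rho)$
there, such that
\[
 \mathcal G=\{\xi:\ |\xi|\le2\sigma\sqrt m,\ \ |\nabla g(\xi)e|\ge|e|\text{ for all }e\}
\]
has $\mathcal N(0,\sigma^2I)$-measure at least $1-e^{-cm}$.
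\end{lemma}

\begin{proof}
Let $\Gamma:\R^m\to\R^{9m}$ have independent centered Gaussian components with
covariance $m^{-1}e^{-|x-x'|^2/2}$. For $j=0,1,2$ consider the process
$e'\cdot\nabla^j\Gamma(x)[e,\dots,e]$, indexed by unit vectors $e,e'$ and by
$|x|\le e^S$. Its standard deviation is at most $C_0/\sqrt m$. Its canonical
metric is at most $C_0/\sqrt m$ times the Euclidean metric of the index set,
which lies in a ball of radius $e^S+2$ in $\R^{11m}$. Dudley's inequality and
Gaussian concentration~\cite{Vershynin} bound its supremum by $C_0\sqrt S$
with probability $1-o(1)$.

For fixed $x$, the $9m\times m$ matrix $\nabla\Gamma(x)$ has independent
$\mathcal N(0,1/m)$ entries. Its least singular value is at least $1$ with
probability at least $1-e^{-m/2}$. Set $g(\xi)=S^2\rho\,\Gamma(\xi/(S^2\rho))$
on $\mathbb B$, and extend it by projecting onto $\mathbb B$. Fubini's theorem
and Markov's inequality give a realization with all the stated properties.
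\end{proof}

Call $(\xi,q)$ \emph{admissible} if $\xi\in\mathcal G$ and $|q-g(\xi)|\le2\rho$.

\begin{lemma}[Labels]\label{lem:labels}
Each admissible pair has a label $z(\xi,q)\in\mathbb B$ with
$|z(\xi,q)-\xi|\le5\rho$, such that for any two admissible pairs
\begin{equation}\label{eq:sheet}
 |\xi-\xi'|\le95\rho\quad\Longrightarrow\quad|z(\xi,q)-z(\xi',q')|\le S|q-q'| .
\end{equation}
\end{lemma}

\begin{proof}
Let $z(\xi,q)$ minimize $E_q(z)=\frac12|q-g(z)|^2$ on the ball
$|z-\xi|\le100\rho$, which lies in $\mathbb B$. On this ball
$\|\nabla g(z)-\nabla g(\xi)\|\le100/S$ and
$|q-g(z)|\,\|\nabla^2g(z)\|\le C_0/\sqrt S$. For large $S$ it follows that
$\nabla^2E_q\succeq\frac12I$ and $|g(z)-g(\xi)|\ge\frac45|z-\xi|$. The
minimizer has $|g(z)-g(\xi)|\le4\rho$, so it lies within $5\rho$ of $\xi$ and
is a critical point.

If $|\xi-\xi'|\le95\rho$, then $z'=z(\xi',q')$ lies in the same ball. Strong
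convexity gives
$\frac12|z-z'|\le|\nabla E_q(z')|=|\nabla g(z')^\top(q-q')|\le C_0\sqrt S|q-q'|$.
\end{proof}

For fixed $q$, the admissible points $\xi$ therefore split into \emph{cells},
one for each label. A cell has diameter at most $10\rho$. Different cells are
more than $95\rho$ apart, and their labels are more than $85\rho$ apart. By
volume there are at most $e^{Cm}$ cells.

\subsection{The drift and its critical time}

Split the state into blocks $p,\tilde p\in\R^m$, $q\in\R^{9m}$, $w\in\R^J$,
and unused coordinates. The drift has three phases. Components that are not
listed vanish.
\begin{center}
\begin{tabular}{lll}
\toprule
phase & duration & drift\\
\midrule
amplify & $S$ & $f_p=p,\quad f_{\tilde p}=-\tilde p$\\
encode & $1$ & $f_q=g(p)$\\
erase & $t_*\in[1,S]$, chosen below & $f_p=-p,\quad f_{\tilde p}=\tilde p$\\
\bottomrule
\end{tabular}
\end{center}
Each phase is divergence-free. The block $\tilde p$ and the unused coordinates
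are independent of the others, and we ignore them. A drift for $w$ is added in
Section~\ref{sec:tables}. It will not affect $p$ or $q$.

Let $Y_t=(P_t,Q_t)$ be the $(p,q)$-state $t$ time units into the last phase,
defined for all $t\le S$. Put $\xi=P_0\sim\mathcal N(0,\sigma^2I)$. Outside an
event of probability $e^{-cm}$, the block $p$ moves by at most $C_0\sqrt m$
during encoding, and the Brownian part of $q$ stays below $C_0\sqrt{Sm}$.
Hence the event
\[
 \Omega_0=\{\xi\in\mathcal G,\ |Q_0-g(\xi)|\le\rho\}
\]
holds, and $(\xi,Q_t)$ is admissible for all $t\le S$, with probability
$1-e^{-cm}$.

Let $\mu$ be the law of $Y_0$ given $\Omega_0$. Let $\pi_t(\cdot\,|\,y)$ be the
posterior of $Y_0$ given $Y_t=y$ for the prior $\mu$. Writing $\xi'$ for the
first block of the integration variable, define
\[
 \ell_t(\xi,y)=-\log\pi_t(\varphi_\xi\,|\,y)\ge0,\qquad
 \varphi_\xi(\xi')=\exp\bigl(-\sqrt m\,(|\xi'-\xi|-10\rho)_+\bigr).
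\]
This is a smoothed logarithm of the number of competing cells.

\begin{lemma}[Critical time]\label{lem:critical}
There is $t_*\in[1,S]$ such that $\ell=\ell_{t_*}(\xi,Y_{t_*})$ satisfies
$\E e^{\alpha(\ell-K)}\le e^{C\alpha^2m}$ for all $\alpha\in\R$.
\end{lemma}

\begin{proof}
Let $1\le t\le S$. The function $\ell_t$ is $\sqrt m$-Lipschitz in $\xi$. The
transition from $Y_0$ to $Y_t$ is linear and Gaussian, so $\nabla_y\ell_t$ is a
bounded matrix applied to the difference of two averages over
$\operatorname{supp}\mu$. Thus $|\nabla_y\ell_t|\le C\sqrt m$. By Gronwall's
inequality, $(\xi,Y_t)$ is a $C$-Lipschitz function of the Brownian path.
Gaussian concentration gives the stated bound with $K$ replaced by
$\bar\ell(t)=\E\ell_t(\xi,Y_t)$. By dominated convergence $\bar\ell$ is
continuous, so it suffices to prove $\bar\ell(1)<K<\bar\ell(S)$.

With probability $1-o(1)$ we have $|eP_1-\xi|\le5\sqrt m$. The same holds for
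a posterior sample in place of $\xi$. Hence $\ell_1\le1$ with probability
$1-o(1)$, and concentration gives $\bar\ell(1)\le C\sqrt m<K$.

For $t=S$, work under $\PP(\cdot\,|\,\Omega_0)$. Bounding the Gaussian density
by its maximum gives, for every $\xi$,
\[
 \mu(\varphi_\xi)\le\mu(|\xi'-\xi|\le11\rho)+e^{-Sm}
 \le2(C_0S/\sigma)^m+e^{-Sm}\le e^{-Sm/2}.
\]
The vector $Y_S\in\R^{10m}$ is a signal $(e^{-S}\xi,Q_0)$ of norm at most
$2S^4\sqrt m$ plus independent Gaussian noise of covariance at least
$\frac12I$. Its mutual information with $\xi$ is therefore at most
$C_0m\log S$. The ratio $\pi_S(\varphi_\xi|Y_S)/\mu(\varphi_\xi)$ has mean one
under the product of the laws of $\xi$ and $Y_S$. By the Donsker--Varadhan
inequality, its logarithm has mean at most $C_0m\log S$ under their joint law.
So $\E[\ell_S\,|\,\Omega_0]\ge Sm/2-C_0m\log S\ge2m$ for large $S$, and
$\bar\ell(S)\ge m>K$.
\end{proof}

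The constant $S$ is now fixed. Write $Y=Y_{t_*}$ and
$\pi=\pi_{t_*}(\cdot\,|\,Y)$. Let $\zeta=z(\xi,Q_{t_*})$ be the final label,
with $\zeta=0$ if the pair is not admissible. Cells will refer to $q=Q_{t_*}$.
Lemma~\ref{lem:critical} and the definition of $\ell$ give
\begin{equation}\label{eq:many}
 \PP(K/2\le\ell\le2K)\to1,\qquad \pi(|\xi'-\xi|\le10\rho)\le e^{-\ell}.
\end{equation}
In the other direction, outside an event of probability $e^{-cm}$,
\begin{equation}\label{eq:few}
 \pi(\text{cell of }\xi)\ge\tfrac12e^{-\ell}.
\end{equation}
Indeed, the other cells contribute at most $e^{-85Sm}$ to
$e^{-\ell}=\pi(\varphi_\xi)$. By Markov's inequality the inadmissible points
contribute at most $e^{-c'm}$, and by Lemma~\ref{lem:critical} we have
$\ell\le c'm/2$, both with exponentially small exceptional probability.

\subsection{A Lipschitz decoder}

\begin{lemma}[Decoding before the critical time]\label{lem:decode}
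There is a Borel map $D_0$ such that
$\PP\bigl(|D_0(P_{t_*-r},Q_{t_*})-\xi|>5\rho\bigr)\le e^{-c_1r^2m}$ for a
constant $c_1>0$.
\end{lemma}

\begin{proof}
Let $\PP'$ be $\PP$ conditioned on $\Omega_0$ and on the admissibility of
$(\xi,Q_{t_*})$. This changes probabilities by at most $e^{-cm}$. Under $\PP'$
and given $Q_{t_*}$, the cells are fixed, and $P_t$ is an Ornstein--Uhlenbeck
process started at $\xi$. Let $\varpi_z(t,p)$ be the conditional probability
that $\zeta=z$ given $P_t=p$ and $Q_{t_*}$. For $0<\alpha\le1/2$ define
\[
 \mathcal R(t)=\E'\bigl[\varpi_\zeta(t,P_t)^{-\alpha}\bigr]-1
 =\E'\Bigl[\sum_z\varpi_z(t,P_t)^{1-\alpha}-1\Bigr].
\]
Each $\varpi_z$ is a ratio of two solutions of the same Fokker--Planck
equation, both Gaussian smoothings of compactly supported measures.
Integration by parts gives the dissipation identity
\[
 \mathcal R'(t)=\alpha(1-\alpha)\,\E'\sum_z\varpi_z^{1-\alpha}|\nabla_p\log\varpi_z|^2,
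 \qquad
 \nabla_p\log\varpi_z=\frac{e^{-t}}{1-e^{-2t}}\,(\bar\xi_z-\bar\xi).
\]
Here $\bar\xi$ is the posterior mean of $\xi$, and $\bar\xi_z$ is its posterior
mean within the cell $z$. The points $\bar\xi_z$ are at least $75\rho$ apart,
so $|\nabla_p\log\varpi_z|^2\ge cm$ for all but at most one $z$. That exception
contributes at most $1$ to $\sum_z\varpi_z^{1-\alpha}$. Therefore
\begin{equation}\label{eq:renyi}
 \mathcal R'(t)\ge c\,\alpha m\,\mathcal R(t).
\end{equation}

At $t=t_*$ we have $\varpi_\zeta\ge\pi(\text{cell of }\xi)$. Also
$\E'\varpi_\zeta^{-1}$ is at most the maximal number of cells, so
$\E'\varpi_\zeta^{-2\alpha}\le e^{C\alpha m}$. Use~\eqref{eq:few} and
Lemma~\ref{lem:critical}, and apply Cauchy--Schwarz on the exceptional event.
For $\alpha=o(1)$ this gives $\mathcal R(t_*)\le5e^{\alpha K+C\alpha^2m}$.
By~\eqref{eq:renyi},
\[
 \mathcal R(t_*-r)\le5\exp(\alpha K+C\alpha^2m-c\alpha rm).
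\]
Take $\alpha$ to be a small multiple of $r$. Since $K\ll rm$, the right side is
at most $e^{-cr^2m}$. Let $D_0$ return a most probable label. If it errs, then
$\varpi_\zeta\le1/2$, which has probability at most
$\mathcal R(t_*-r)/(2^\alpha-1)$.
\end{proof}

Put $t_0=t_*-2r$ and $I_0=[t_0,t_0+r^5]$.

\begin{proposition}[The drift can read the label]\label{prop:decoder}
There is an $r^{-2}$-Lipschitz map $D:\R^{10m}\to\mathbb B$ such that, with
probability $1-o(1)$,
\begin{equation}\label{eq:decoder}
 \sup_{t\in I_0}|D(Y_t)-\zeta|\le C\sqrt{rm}.
\end{equation}
\end{proposition}

\begin{proof}
Given $\xi$ and $Y_{t_0}=y$, the pair $(P_{t_*-r},Q_{t_*})$ has a Gaussian law
$N_y$. Its mean is $1$-Lipschitz in $y$, and its covariance is fixed and at
least $rI$. Let $F_\xi=\{|D_0-\xi|>5\rho\}$. Let $\mathcal A$ be the set of
$(\xi,y)$, with $y=(p,q)$, such that $(\xi,q)$ is admissible and
$N_y(F_\xi)\le e^{-c_1r^2m/2}$. By Lemma~\ref{lem:decode} and Markov's
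inequality, $(\xi,Y_{t_0})\in\mathcal A$ with probability $1-o(1)$.

Take $(\xi,y),(\xi',y')\in\mathcal A$, with labels $z,z'$. If
$|y-y'|^2\le c_1r^3m/4$, then Cauchy--Schwarz gives
\[
 N_y(F_{\xi'})\le N_{y'}(F_{\xi'})^{1/2}e^{|y-y'|^2/(2r)}\le e^{-c_1r^2m/8}.
\]
Some point thus lies outside $F_\xi\cup F_{\xi'}$, so $|\xi-\xi'|\le10\rho$.
By~\eqref{eq:sheet}, $|z-z'|\le S|y-y'|$. In the remaining case
$|z-z'|\le8\sigma\sqrt m\le Cr^{-3/2}|y-y'|$. On $\mathcal A$, the label is
therefore an $r^{-2}$-Lipschitz function of $y$ alone. Extend it by
Kirszbraun's theorem and project onto $\mathbb B$ to obtain $D$.

With probability $1-o(1)$, \eqref{eq:sheet} gives
$|D(Y_{t_0})-\zeta|\le S|Q_{t_*}-Q_{t_0}|\le C\sqrt{rm}$, and
$|Y_t-Y_{t_0}|\le Cr^{5/2}\sqrt m$ on $I_0$. These two bounds
imply~\eqref{eq:decoder}.
\end{proof}

\section{The query lower bound}\label{sec:tables}

\subsection{Random tables}

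For $j\le J$ let $H_j(z)=A_jz/\sqrt m+b_j\in\R^k$, where all entries of
$A_j,b_j$ are independent standard Gaussians. Let
$\mathsf T_j:\{\pm1\}^k\to\{\pm1\}$ be independent uniformly random tables.
Define
\[
 \chi(v)=\min\bigl\{1,\ (k^2\min_i|v_i|-1)_+\bigr\},\qquad
 V_j(z)=\mathsf T_j(\sign H_j(z)),\qquad G_j(z)=\chi(H_j(z))\,V_j(z).
\]
The cutoff $\chi$ vanishes near the boundary of each orthant, so
$\chi(v)\mathsf T_j(\sign v)$ is $k^2$-Lipschitz. With probability $1-o(1)$ the
stacked matrix $(A_j)_j$ has norm at most $3\sqrt m$. Then $G=(G_j)_j$ is
$3k^2$-Lipschitz.

During the interval $I_0$, add the drift
\[
 f_w=r^3\,G(D(p,q)).
\]
It is divergence-free, and on the event just described it is $1$-Lipschitz.
The whole drift is piecewise constant in time, with five pieces, and is
$O(\sqrt d)$ at the origin. The total time is $T=S+1+t_*\le2S+1$. After scaling
to unit time, our random drift thus belongs to $\mathcal F(L_0,d)$ with
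probability $1-o(1)$, for a universal $L_0$. We continue in the unscaled
variables. Probabilities now include the choice of $H$ and $\mathsf T$, which
are independent of the path $(Y_t)$.

At the final time the $w$-block is
\[
 w=\lambda\bar G+\sqrt{2T}\,Z,\qquad
 \bar G=\frac1{|I_0|}\int_{I_0}G(D(Y_t))\,\dd t\in[-1,1]^J,
\]
where $Z$ is a standard Gaussian independent of everything else.
Differentiating the Gaussian convolution shows that the $w$-block of the score
is
\begin{equation}\label{eq:tweedie}
 s_w=\frac{\lambda\widehat G-w}{2T},\qquad
 \widehat G=\E[\bar G\,|\,Y,w,H,\mathsf T].
\end{equation}
Write $V=V(\zeta)\in\{\pm1\}^J$. We show that the score reveals $V$ and that
queries do not.

\begin{proposition}[The score decodes]\label{prop:knows}
$\E|\widehat G-V|^2=o(J)$ and $\E|G(D(Y_{t_0}))-V|^2=o(J)$.
\end{proposition}

\begin{proof}
Fix $z,\zeta$ with $|z-\zeta|\le C\sqrt{rm}$. If $G_j(z)\ne V_j(\zeta)$, then
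either a coordinate of $H_j(\zeta)$ has modulus below $3k^{-2}$, or a
coordinate of $H_j(z)-H_j(\zeta)$ has modulus above $k^{-2}$. This has
probability at most $3/k+Ck^5r=o(1)$. With~\eqref{eq:decoder}, this proves the
second claim and also $\E|\bar G-V|^2=o(J)$.

List the labels whose cells have $\pi$-mass at least $\frac12e^{-2K}$. The list
depends only on $Y$ and has at most $2e^{2K}$ elements. By~\eqref{eq:many}
and~\eqref{eq:few}, it contains $\zeta$ with probability $1-o(1)$. Let $V'$
maximize $w\cdot V(z)$ over the listed $z$, with $V'=0$ if the list is empty. A
union bound over the list gives, with probability $1-o(1)$,
\[
 \lambda\,\bar G\cdot(V-V')\le\sqrt{2T}\,Z\cdot(V'-V)\le C\sqrt{KJ}=o(\lambda J).
\]
Since $V\cdot(V-V')=\frac12|V-V'|^2$ and all coordinates are bounded, we get
$\E|V'-\bar G|^2=o(J)$. The conditional mean $\widehat G$ has no larger
mean-square error than $V'$.
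\end{proof}

\subsection{Queries do not find the label}

\begin{proposition}\label{prop:blind}
There is $c_2>0$ such that the output $\widehat V$ of any algorithm with at
most $Q=e^{c_2k}$ queries satisfies $\PP(|\widehat V-V|\le\sqrt J/5)=o(1)$,
uniformly over algorithms.
\end{proposition}

\begin{proof}
Give the algorithm $g$, $D$ and $H$ for free, and let it read table entries one
at a time. A drift query requires at most $J$ entries, so it reads at most $QJ$.

\emph{Step 1 (active entries).} Take a grid of mesh $m^{-5}$ in $I_0$. Let
$\mathcal Z$ consist of $\zeta$ and the points $D(Y_t)$ at grid times, so that
$|\mathcal Z|\le m^5$. Call the entries of $\mathsf T_j$ at the addresses
$\sign H_j(z)$, $z\in\mathcal Z$, \emph{active}. Which entries are active
depends only on $H$ and the path $(Y_t)$.

With probability $1-o(1)$, no coordinate of any $H_j(D(Y_t))$ varies by
$k^{-2}$ between grid times. The cutoff then ensures that only active entries
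contribute to $\bar G$. At a cost $o(1)$ in probability, we may thus redefine
$\bar G$, and with it $w$, by setting inactive entries to zero in its formula.
The oracle is unchanged. Say that a table is \emph{hit} when the algorithm
reads one of its active entries. Let $\mathcal H$ be the event that at least
$B$ tables are hit.

\emph{Step 2 (no signal).} Let $\PP_0$ be the law under which $w$ is replaced
by an independent $\mathcal N(0,2TI)$ vector. Let $\mathcal E$ be the event
that $\Omega_0$ and~\eqref{eq:decoder} hold, that $(\xi,Q_{t_*})$ is
admissible, and that $\ell\ge K/2$. It depends only on the path and has
probability $1-o(1)$. For a set $\mathbf e$ of $B$ addresses in distinct
tables, put
\[
 \theta_{\mathbf e}=\PP(\mathcal E\text{ holds and all of }\mathbf e\text{ is active}\mid Y,H).
\]

Draw two paths that are conditionally independent given $Y$. They are
independent of $H$. By~\eqref{eq:many}, the probability that both satisfy
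$\mathcal E$ and have the same label is at most $e^{-K/2}$. If both satisfy
$\mathcal E$ and the labels differ, then any $z\in\mathcal Z$ and
$z'\in\mathcal Z'$ are points of $\mathbb B$ at distance at least $\rho$. The
angle between $(z/\sqrt m,1)$ and $(z'/\sqrt m,1)$ is then bounded below. Hence
$\sign H_j(z)=\sign H_j(z')$ with probability at most $e^{-c_3k}$,
independently in $j$. Counting the sets $\mathbf e$ that are active for both
paths gives
\[
 \E\sum_{\mathbf e}\theta_{\mathbf e}^2\le(Jm^{10})^B\bigl(e^{-K/2}+e^{-c_3kB}\bigr).
\]

Under $\PP_0$ the addresses read are conditionally independent of the path
given $(Y,H)$. They contain at most $(QJ)^B$ sets $\mathbf e$. Take
$c_2=c_3/8$. Since $kB\ll K$ and $\log m\ll k$,
\begin{equation}\label{eq:null}
 \PP_0(\mathcal H\cap\mathcal E)\le(QJ)^B\,\E\max_{\mathbf e}\theta_{\mathbf e}
 \le(QJ)^B\Bigl(\E\sum_{\mathbf e}\theta_{\mathbf e}^2\Bigr)^{1/2}\le e^{-c_3kB/4}.
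\end{equation}

\emph{Step 3 (the signal helps little).} Fix the path, $H$ and the random seed
of the algorithm. The density of $\PP$ relative to $\PP_0$ is
\[
 \Lambda=\prod_j\Lambda_j,\qquad
 \Lambda_j=\exp\frac{2\lambda w_j\bar G_j-\lambda^2\bar G_j^2}{4T}.
\]
The factor $\Lambda_j$ depends only on $w_j$ and the active entries of table
$j$. Let $\bar\Lambda_j(w_j)$ be its average over those entries, and put
$\bar\Lambda=\prod_j\bar\Lambda_j$. The variable $\bar G_j$ is symmetric and
bounded by one. With $\bar G_j'$ computed from an independent table,
\[
 \E\bar\Lambda=\prod_j\E_0\bar\Lambda_j^2
 =\prod_j\E\exp\frac{\lambda^2\bar G_j\bar G_j'}{2T}\le(\cosh\lambda^2)^J\le e^B.
\]
So the event $\mathcal W=\{\bar\Lambda\le e^{2B},\ \max_j|w_j|\le\log m\}$,
which is determined by $w$, has $\PP$-probability $1-o(1)$. On $\mathcal W$
each $\Lambda_j$ lies in $[\frac12,2]$, whatever the tables are.

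Stop the algorithm when the $B$th table is hit. Under $\PP_0$, given $w$ and
the stopped transcript, the unread entries are still independent and uniform.
Each table that has not been hit therefore contributes exactly $\bar\Lambda_j$
to the conditional mean of $\Lambda$. On $\mathcal W$, each of the others
contributes at most $4\bar\Lambda_j$. This conditional mean is thus at most
$(4e^2)^B$ on $\mathcal W$. By~\eqref{eq:null},
\[
 \PP(\mathcal H)\le o(1)+(4e^2)^B\,\PP_0(\mathcal H\cap\mathcal E)=o(1).
\]

\emph{Step 4 (guessing).} If $|\widehat V-V|\le\sqrt J/5$, then
$\sign\widehat V$ and $V$ agree in at least $24J/25$ coordinates. Under
$\PP_0$, given the path, $H$, $w$, the seed and the full transcript, the $V_j$
of the tables not hit are independent fair signs. Since $B=o(J)$, success
together with $\mathcal H^c$ has $\PP_0$-probability at most $e^{-cJ}$.

Finally $\E\Lambda=\E_0\Lambda^2\le e^{\lambda^2J}$, so
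$\Lambda\le e^{2\lambda^2J}$ with $\PP$-probability $1-o(1)$. The
$\PP$-probability of success is at most $o(1)+e^{2\lambda^2J-cJ}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For large $d$ we have $d^{\eta/100}\le c_2k$. Given a score estimate, put
$\widehat V=(2T\hat s_w+w)/\lambda$. If $|\hat s-s|\le Cd^{1/2-\eta}$, then
\eqref{eq:tweedie} and~\eqref{eq:scales} give
$|\widehat V-\widehat G|=o(\sqrt J)$. By Propositions~\ref{prop:knows}
and~\ref{prop:blind}, this has probability $o(1)$ for the random drift. It
therefore has probability $o(1)$ for some realization in $\mathcal F(L_0,d)$.
Scaling to unit time only multiplies the score by $\sqrt T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Fix $\eta=1/25$.

(a) Differentiating~\eqref{eq:tweedie} gives $|\partial_{w_j}^2\log u|\le1$.
Shifting $w_j$ by $d^{-2}$ changes the law of the input by at most $d^{-2}$ in
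total variation. So $J+1$ calls to the assumed algorithm give $s_w$ by finite
differences, within $o(1)$ and with probability $1-o(1)$. This contradicts the
preceding proof.

(b) Take $h_d=2r/T$. Let $Y'$ be the $(p,q)$-block of an exact sample of the
state at $t_0$ given the final state. Jointly with the final state, it has the
law of $Y_{t_0}$. By Proposition~\ref{prop:knows}, $G(D(Y'))$ is within
$\sqrt J/10$ of $\widehat G$ with probability $1-o(1)$. One query returns
$G(D(\cdot))$ at any point. By Propositions~\ref{prop:knows}
and~\ref{prop:blind}, the sample of the algorithm has this property with
probability $o(1)$. Its mean total variation error is therefore $1-o(1)$.
\end{proof}

\begin{remark}[Stronger oracles]\label{rem:oracle}
A small spatial neighborhood of any point involves at most one entry of each
table. The results therefore hold even if a query returns $f(\cdot,\tau)$ on
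such a neighborhood, and with it every derivative that exists. They apply in
particular to the direct, corrected and gauge walks of~\cite{Bai}, for which
the hard drift is its own divergence-free part.
\end{remark}

\section{Polynomial cost at short horizons}\label{sec:short}

We now prove Theorem~\ref{thm:upper}. The task is to exclude, for
$L\le c/\log\Theta$, the fragmentation of the posterior used above. Notation is
independent of Sections~\ref{sec:label}--\ref{sec:tables}. The integer $N$ is
large, $c,C$ are universal, $\poly$ denotes a quantity bounded by $N^C$, and
$\gamma$ is a standard Gaussian measure.

\subsection{Weak Poincar\'e inequalities}

For a probability measure $\pi$ define the defect
\[
 \df_K(\pi)=\sup\bigl\{\Var_\pi\phi-K\,\pi(|\nabla\phi|^2):\
 |\phi|\le1,\ \phi\text{ locally Lipschitz}\bigr\}\in[0,1].
\]
If $\pi\propto e^U\gamma$ on $\R^m$ and $U$ is $b$-Lipschitz, then
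\begin{equation}\label{eq:basic}
 \pi(|x|^p)^{1/p}\le\sqrt{m+p}+b\quad(p\ge2),\qquad
 \df_{(1-b/2)^{-2}}(\pi)=0\quad(b<2).
\end{equation}
The first bound follows by integration by parts. For the second, apply the
Gaussian Poincar\'e inequality to $(\phi-a)e^{U/2}$, with the constant $a$
chosen to make its Gaussian mean zero.

\begin{lemma}[Convexity at the true point]\label{lem:track}
Let $B$ be a large integer, $m,J\le B$ and $\kappa\in[\frac12,1]$. Let
$\theta\in\R^m$ be random, and let $\mathcal F_0\subset\dots\subset\mathcal F_J$
be $\sigma$-fields with $\mathcal F_0$ trivial. Let $\pi_j\propto e^{-H_j}$ be
the law of $\theta$ given $\mathcal F_j$, with $H_j$ smooth. Suppose that for
each $j$ each of the following fails with probability at most $\delta$:
\[
 \text{(i) }\sup_x\|\nabla^2H_j(x)\|\le B,\qquad
 \text{(ii) }\nabla^2H_j(\theta)\succeq\kappa I,\qquad
 \text{(iii) }\tfrac12\pi_{j-1}\le\pi_j\le2\pi_{j-1}\ \ (j\ge1).
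\]
Suppose also that $\pi_0$ is within total variation $\delta$ of a
$B$-Lipschitz image of $\gamma$ in dimension at most $B$. Then
$\E\,\df_{1/\kappa+2/B}(\pi_J)\le B^C(\delta+e^{-B/4})$.
\end{lemma}

The proof is in Appendix~\ref{app:track}.

\subsection{Weak observations}

Let $m,d,n\le N$, $h=1/n$, $t_k=kh$ and $\varepsilon\le1$. An
\emph{$\varepsilon$-channel} consists of a hidden $\xi\sim\gamma$ in $\R^m$ and
an observation in $\R^d$,
\[
 \dd A_t=g_t(\xi)\,\dd t+\dd W_t,\qquad A_0=0,\quad 0\le t\le1 .
\]
The map $g_t$ is constant in $t$ on each $[t_k,t_{k+1})$, where it may depend
on $A_{t_0},\dots,A_{t_k}$. It is $\varepsilon$-Lipschitz in $\xi$ and bounded
by $N$. The posterior of $\xi$ at time $t$ is $\pi_t\propto e^{U_t}\gamma$,
where $U_t=\int_0^tg\cdot\dd A-\frac12\int_0^t|g|^2$. Outside an event of
probability $e^{-N}$ we have $\sup|W|\le N$, and then every $U_t$ is
$\varepsilon N^3$-Lipschitz.

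For a fixed Lipschitz vector function $\Psi$ of $\xi$, It\^o's formula gives
\begin{equation}\label{eq:filter}
 \dd\Cov_{\pi_t}(\Psi)=\sum_i\mathsf K_t^i\,\dd\widetilde W^i_t-\mathsf C_t\mathsf C_t^\top\dd t,
 \qquad
 \mathsf K^i_t=\pi_t(\bar\Psi\bar\Psi^\top\bar g_t^i),\quad
 \mathsf C_t=\pi_t(\bar\Psi\bar g_t^\top).
\end{equation}
Bars denote centering under $\pi_t$, and $\widetilde W$ is the innovation
Brownian motion.

\begin{lemma}[Covariance increments]\label{lem:cov}
Let $\delta=e^{-N}+\sup_t\E\,\df_2(\pi_t)$.
\begin{enumerate}
\item[(a)] For each $t$, outside an event of probability $\poly\cdot\delta$,
every $1$-Lipschitz function has $\pi_t$-variance at most $4$.
\item[(b)] Form $\mathsf K^i_t$ from adapted maps $\Psi_t$ with at most $2N$
components. Suppose $\Lip(\Psi_t)^4\Lip(g_t)^2\le\beta_t$ for a deterministic
$\beta$. For each $t$ and $a>0$,
\[
 \PP\Bigl(\lambda_{\max}\Bigl(\int_0^t\sum_i\mathsf K^i\,\dd\widetilde W^i\Bigr)>a\Bigr)
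 \le2N\exp\Bigl(-\frac{ca^2}{\int_0^1\beta}\Bigr)+\poly\cdot\delta .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:cov}.

\begin{proposition}\label{prop:channel}
For every $q$ there is $c_q>0$ such that, for large $N$, every
$\varepsilon$-channel with $\varepsilon\le c_q/\sqrt{\log N}$ satisfies
$\sup_t\E\,\df_2(\pi_t)\le N^{-q}$.
\end{proposition}

\begin{proof}
Put $\varepsilon_i=2^{-i/2}\varepsilon$, $a_i=2^{-i/4}/20$ and
$i_*=\lceil8\log_2N\rceil$. Define $K_{i_*}=(1-1/N)^{-2}$ and
$K_i=K_{i+1}(1+2/N)/(1-a_i)$. Since $\sum a_i<1/3$, all $K_i$ are at most $2$.
Let $\delta_i$ be the supremum of $\E\,\df_{K_i}(\pi_t)$ over $t$ and over all
$\varepsilon_i$-channels. By~\eqref{eq:basic}, $\delta_{i_*}\le e^{-N}$. We
claim that
\begin{equation}\label{eq:recursion}
 \delta_i\le\poly\cdot\delta_i',\qquad
 \delta_i':=\delta_{i+1}+\exp(-c\,2^{i/2}/\varepsilon^2)+e^{-N}.
\end{equation}
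Iteration costs a factor $N^{C(i+1)}$ at level $i$. Since
$i+1\le2\cdot2^{i/2}$ and $i_*=O(\log N)$, the proposition follows for small
$c_q$.

In an $\varepsilon_i$-channel write $\xi=(\xi'+\xi'')/\sqrt2$ with independent
standard Gaussians $\xi',\xi''$. Given $\xi'$, the observation is an
$\varepsilon_{i+1}$-channel for $\xi''$. Let $\Sigma_t(\xi')$ be the posterior
covariance in that channel. By~\eqref{eq:filter} and Lemma~\ref{lem:cov}(b),
$\Sigma_t\preceq(1+a_i)I$ outside an event of probability
$\poly\cdot\delta_i'$.

Let $e^{-H_t}$ be the posterior density of $\xi'$. For $|\phi|\le1$ put
$\psi(\xi')=\E[\phi(\xi)\,|\,\xi',A_{[0,t]}]$. Taking $\xi'+\xi''$ as
integration variable shows that $H_t$ and $\psi$ are smooth, with
\[
 \nabla^2H_t=2I-\Sigma_t,\qquad \nabla\psi=\Cov(\phi,\xi''\,|\,\xi',A_{[0,t]}).
\]
Apply Lemma~\ref{lem:track} to $\xi'$, with $\kappa=1-a_i$ and $J=B=N^{10}$
equal steps in $[0,t]$. Condition~(ii) was just shown, and (i) follows
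from~\eqref{eq:basic}. Condition~(iii) holds because $U$ changes by at most
$1/3$ in a step, uniformly in $\xi$, except with probability $e^{-N}$.

Now decompose the posterior variance of $\phi$ by conditioning on $\xi'$. We
have $|\nabla\psi|^2\le\|\Sigma_t\|\Var(\phi|\xi')$, where
$\|\Sigma_t\|\le\poly$ by~\eqref{eq:basic}, and
$\nabla_{\xi''}\phi=\nabla\phi/\sqrt2$. Up to an additive term that is
independent of $\phi$ and has mean at most $\poly\cdot\delta_i'$, this gives
\[
 \Var_{\pi_t}\phi\le\Bigl[1+(1+a_i)\Bigl(\frac1{1-a_i}+\frac2B\Bigr)\Bigr]
 \frac{K_{i+1}}2\,\pi_t(|\nabla\phi|^2)\le K_i\,\pi_t(|\nabla\phi|^2).
\]
This is~\eqref{eq:recursion}.
\end{proof}

\subsection{Hiding half of the noise}

Assume $2nd\le N$ and $L\le1$. Let $f_k$ be $f(\cdot,t_k)$ followed by
projection onto the ball of radius $N$. Let $V_k$ be the value at $t_k$ of a
Brownian motion independent of $W$, and set
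\[
 x_k=A_{t_k}+V_k,\qquad \dd A_t=f_k(x_k)\,\dd t+\dd W_t\quad\text{on }[t_k,t_{k+1}).
\]
Then $(x_k)$ is the Euler chain of our diffusion, with truncated drift.
Generate $V$ from $z=V_n$ and standard Gaussians $\xi=(\xi_1,\dots,\xi_{n-1})$
by the bridge recursion
\[
 V_k=V_{k-1}+h\,\frac{z-V_{k-1}}{1-t_{k-1}}+\Bigl(h\,\frac{1-t_k}{1-t_{k-1}}\Bigr)^{1/2}\xi_k .
\]
Given $z$, the process $A$ is an $L$-channel for $\xi$. More precisely,
$g_{t_k}=f_k(x_k)$ is $L\sqrt{1-t_k}$-Lipschitz in $\xi$, because $V_k$ has
conditional covariance $t_k(1-t_k)I$.

Put $a_k=(A_{t_{k+1}}-A_{t_k})/\sqrt h$ and $\theta=(a,z)$. The endpoint
$x_n=z+\sqrt h\sum a_k$ is linear in $\theta$, and the law of $\xi$ given
$\theta$ is $\pi_1$. Integrating out $\xi$ supplies the smoothness that $f$
lacks.

\begin{proposition}\label{prop:hessian}
Let $e^{-H}$ be the density of $\theta$. For every $q$ there is $c_q>0$ such
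that, for large $N$ and $L\le c_q/\log N$, we have
$\nabla^2H(\theta)\succeq\frac12I$ with probability at least $1-N^{-q}$.
\end{proposition}

\begin{proof}
For $0\le k<n$ let $F_k=\sqrt h f_k(x_k)$ and
$v_k=(V_{k+1}-V_k)/\sqrt h=(x_{k+1}-x_k)/\sqrt h-a_k$. Then
\begin{equation}\label{eq:marginal}
 e^{-H(\theta)}\propto\int\exp\bigl(-\tfrac12|a-F|^2-\tfrac12|v|^2\bigr)\,\dd x_1\cdots\dd x_{n-1}.
\end{equation}
In these variables $F$ does not depend on $\theta$. Moving $\theta$ in the
direction $(\alpha,\zeta)$ moves $x_n$ by $b=\zeta+\sqrt h\sum\alpha_k$, and
moves $v_k$ by $e_k=-\alpha_k+\mathbf 1_{k=n-1}b/\sqrt h$. With $w=(\alpha,b)$
and $\Psi=(-v-F,\ v_{n-1}/\sqrt h)$, the second derivative of $H$ in this
direction is
\[
 |\alpha|^2+|e|^2-\Var_{\pi_1}(w\cdot\Psi).
\]

Let $\Psi^k$ be $\Psi$ with $F_j$ replaced by zero for $j>k$. Put
$\Gamma_t=\Cov_{\pi_t}(\Psi^k)$ on $[t_k,t_{k+1})$, and
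$\Gamma_1=\Cov_{\pi_1}(\Psi)$. At time zero,
$w^\top\Gamma_0w=\Var(e\cdot v\,|\,z)=|e|^2-|\zeta|^2$. The second derivative
is therefore $|\alpha|^2+|\zeta|^2-w^\top(\Gamma_1-\Gamma_0)w$. Since
$|w|^2\le3(|\alpha|^2+|\zeta|^2)$, it suffices to prove
$\Gamma_1-\Gamma_0\preceq\frac16I$.

For $t\le t_{k+1}$ the likelihood involves only $\xi_1,\dots,\xi_k$. The later
$\xi_j$ remain independent Gaussians, and they enter $\Psi^k$ through an
additive linear term. In $\mathsf K_t^i$ we may therefore replace $\Psi^k$ by
its conditional mean given $\xi_1,\dots,\xi_k$. The last component of this mean
is $(z-V_k)/(1-t_k)$, and the rest is $(1+L)$-Lipschitz. So the mean is
$3(1-t_k)^{-1/2}$-Lipschitz. Lemma~\ref{lem:cov}(b) applies with
\[
 \int_0^1\beta=81L^2\sum_{k<n}\frac h{1-t_k}\le CL^2\log N .
\]
By Proposition~\ref{prop:channel}, used with a larger $q$, the martingale part
of $\Gamma_1-\Gamma_0$ is at most $\frac1{12}I$ except with probability
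$N^{-q}/2$. The drift in~\eqref{eq:filter} is negative semidefinite.

It remains to add the jumps caused by inserting $F_k$ at time $t_k$. The same
Lipschitz bounds and Lemma~\ref{lem:cov}(a) bound the $k$th jump of
$w^\top\Gamma w$ by $24L\sqrt h\,|w||\alpha_k|+4L^2h|\alpha_k|^2$. This holds
for all $k$ except with probability $N^{-q}/2$. The sum is at most
$28L|w|^2\le|w|^2/12$.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $n=\lceil\Theta^{C_1}\rceil$ and $N=n^3$. The universal constants $C_1$
and $q$ are chosen large, and exponents hidden in $\poly$ do not depend on
them.

\emph{Step 1 (an annealing path).} The law $\nu$ of $\omega=(\theta,\xi)$ has
density $\exp(a\cdot F-|F|^2/2)$ relative to $\gamma$, and $|F|\le N$. Let
$\chi$ act on each coordinate by a smooth function that is the identity on
$[-2N^2,2N^2]$, has modulus at most $\min(|x|,3N^2)$, and has its first two
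derivatives bounded by $C$. Let
$\nu_0\propto\exp(\chi(a)\cdot F-|F|^2/2)\gamma$. The measures $\nu$ and
$\nu_0$ are proportional on $\{|\theta|\le N^2\}$, and each gives the
complement mass at most $e^{-N}$.

For $\omega\sim\nu_0$ consider the observation $O_\tau=\tau\chi(x_n)+W'_\tau$,
$0\le\tau\le n^2$, with a new Brownian motion $W'$. Divide this interval into
$J=N^{20}$ equal steps. The posteriors are
\[
 \nu_j\propto e^{\Phi_j}\nu_0,\qquad
 \Phi_j=O_{\tau_j}\cdot\chi(x_n)-\tfrac12\tau_j|\chi(x_n)|^2 .
\]
Outside an event of probability $\poly\cdot e^{-N}$, every
$\log(\dd\nu_j/\dd\gamma)$ is $\poly$-Lipschitz and
$\sup|\Phi_{j+1}-\Phi_j|\le1/3$.

\emph{Step 2 (no bottlenecks).} Apply Lemma~\ref{lem:track} to the
$\theta$-marginals, with $\kappa=\frac12$ and $B=\poly$. Condition~(iii) was
just checked. For (i), differentiate twice in the variables
of~\eqref{eq:marginal} and use~\eqref{eq:basic}. Condition~(ii) follows from
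Proposition~\ref{prop:hessian}, since $-\Phi_j$ is convex on
$\{|\theta|<N^2\}$. Finally, by Gronwall's inequality, $\nu$ is a
$C$-Lipschitz image of $\gamma$.

Under $\nu_j$, differentiation of the conditional mean gives
\[
 |\nabla_\theta\E[\phi|\theta]|^2\le2\E[|\nabla\phi|^2\,|\,\theta]+\poly\cdot\Var(\phi|\theta).
\]
The conditional variance is controlled by Proposition~\ref{prop:channel}.
Decomposing the variance as before yields
\begin{equation}\label{eq:wpi}
 \E\,\df_K(\nu_j)\le\poly\cdot N^{-q}\qquad\text{for some }K\le\poly .
\end{equation}

\emph{Step 3 (sampling).} Use the Gaussian proposal
$\omega'=\omega\cos\beta+Z\sin\beta$ of~\cite{pCN}, with kernel $\mathsf Q$ and
with $1/\beta$ a large power of $N$. For the target
$\nu_j\propto e^U\gamma$, accept with probability
$\frac12\min(1,e^{U(\omega')-U(\omega)})$. This chain $\mathsf P$ is reversible
and positive semidefinite, and one step uses $n$ queries. Let $\mathcal D$ be
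its Dirichlet form.

Let $|\phi|\le1$. Both $(\phi-\mathsf Q\phi)^2$ and
$\beta^2|\nabla\mathsf Q\phi|^2$ are pointwise at most
$\int(\phi(\omega')-\phi(\omega))^2\mathsf Q(\omega,\dd\omega')$.
By~\eqref{eq:basic}, a proposal from stationarity has acceptance probability at
least $1/4$, except with probability $e^{-N}$. Applying the definition of
$\df_K$ to $\mathsf Q\phi$ gives
\[
 \Var_{\nu_j}\phi\le\poly\cdot(\mathcal D(\phi)+e^{-N})+2\df_K(\nu_j).
\]
Also $\Var(\mathsf P\phi)\le\Var\phi-\mathcal D(\phi)$. Apply both inequalities
to the iterates of $\frac12\dd\nu_{j-1}/\dd\nu_j$, which are bounded by one.
After $\poly$ steps, $\nu_{j-1}$ has moved to within total variation
$\poly\cdot(\df_K(\nu_j)+e^{-N})^{1/2}$ of $\nu_j$.

Start from a forward sample of $\nu$ and run these chains in order. Errors in
total variation add. By~\eqref{eq:wpi}, for large $q$ the mean error at every
stage is at most $1/(JN)$.

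\emph{Step 4 (the endpoint).} Given $O_{n^2}$, the process $O$ is a Brownian
bridge independent of $\omega$. On input $y$, the algorithm sets
$O_{n^2}=n^2y$, samples this bridge and runs Step~3.

To justify this, put $\hat y=O_{n^2}/n^2$ in the model of Step~1. Apart from
the truncation, passing from $x_n$ to $\hat y$ raises the variance of the last
Euler step from $2/n$ to $2/n+1/n^2$. This costs $C\sqrt d/n$ in total
variation. By Girsanov's theorem, the relative entropy of the exact skeleton
$(X_{t_k})$ with respect to the Euler chain is at most
\[
 \frac14\sum_k\int_{t_k}^{t_{k+1}}\E|f(X_\tau,\tau)-f_k(X_{t_k})|^2\,\dd\tau\le\Theta^C/n .
\]
Here we used the definition of $\mathcal F(L,M)$ and fourth moments of $X$.
Hence, for $y\sim u$, the output $(x_1,\dots,x_{n-1},y)$ is within total
variation $\epsilon_n=\Theta^C/\sqrt n$ of the exact skeleton.

\emph{Step 5 (log-density and score).} The density $\hat u$ of $\hat y$ equals
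the $\mathcal N(0,n^{-2}I)$ density times
$\prod_{j<J}\nu_j(e^{\Phi_{j+1}-\Phi_j})$. Each factor is the mean of a
function with values in $[\frac12,2]$. Averaging over $\poly$ independent runs
with the same $O$ estimates $\log\hat u(y)$ within $\delta/4$, except with
probability $C\epsilon_n/\delta$. Since $\|\hat u-u\|_{L^1}\le2\epsilon_n$, the
same bound holds for the probability that $|\log\hat u(y)-\log u(y)|>\delta/4$.

For the score take $r$ to be a multiple of $h$, and put
\[
 \Xi=-\frac1{2r}\Bigl(X_1-X_{1-r}-h\sum_{1-r\le t_k<1}f_k(X_{t_k})\Bigr).
\]
By~\eqref{eq:score} and Step~4, $\E[\Xi\,|\,X_1]$ is within
$\sqrt{dr}+\epsilon_n/r$ of $s(X_1)$ in $L^2$. Moreover
$\E|\Xi|^2\le\Theta^C/r^2$. Choose $1/r$, and then a truncation level for
$\Xi$, to be large fixed powers of $\Theta$, and finally take $C_1$ large. The
average of the truncated $\Xi$ over $\poly$ independent outputs of Step~4 is
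then within $\delta^2/10$ of $s(y)$ in mean. Markov's inequality completes the
proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A dimension-free Lipschitz bound makes a diffusion easy to simulate, but it
does not make the score accessible from local information about the drift. At
a bounded horizon, a divergence-free drift can force $\exp(d^c)$ queries at the
very points that the process visits. Below the horizon $c/\log d$ this cannot
happen. A method that computes scores of general nonlinear forward processes at
polynomial cost must therefore use further structure.

The results have limits. The constant $L_0$ is large, and the hard drift
contains an optimal decoder that we do not claim is efficiently computable. The
polynomial in Theorem~\ref{thm:upper} has a high degree. The range
$1/\log d\ll L<L_0$ remains open, and in particular we do not know whether some
small dimension-free horizon is tractable.

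\appendix

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

\emph{Step 1 (one measure).} Let $\pi\propto e^{-H}$ satisfy (i). Let $P_s$ be
the semigroup of $\dd\theta_s=-\nabla H(\theta_s)\,\dd s+\sqrt2\,\dd W_s$, and
let $\mathsf b$ be the indicator of the set where $\nabla^2H\not\succeq\kappa I$.
For $|\phi|\le1$ and $s\ge1/B$, the reverse Poincar\'e
inequality~\cite[Section~4.7]{BGL} gives $|\nabla P_s\phi|\le C\sqrt B$.

The Jacobian of the stochastic flow at time $t$ has norm at most
$\exp(-\kappa t+2B\int_0^t\mathsf b(\theta_v)\,\dd v)$. For $t\le1/B$ and
$i=1,2$, the $i$th power of this bound is at most
$e^{-i\kappa t}+CB\int_0^t\mathsf b(\theta_v)\,\dd v$. Iterating over such
intervals gives, for all $t\ge0$ and $s\ge1/B$,
\[
 |\nabla P_{s+t}\phi|^i\le e^{-i\kappa t}P_t|\nabla P_s\phi|^i+CB^2\int_0^tP_v\mathsf b\,\dd v .
\]
Take $i=2$, and use that $\pi(|\nabla P_s\phi|^2)$ decreases in $s$. Then
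\begin{equation}\label{eq:local}
 \Var_\pi\phi-\Var_\pi P_B\phi=2\int_0^B\pi(|\nabla P_s\phi|^2)\,\dd s
 \le\Bigl(\frac1\kappa+\frac2B\Bigr)\pi(|\nabla\phi|^2)+CB^4\pi(\mathsf b).
\end{equation}
Taking $i=1$ gives $|\nabla P_B\phi|\le\varrho$ for a function
$\varrho\le C\sqrt B$ that is independent of $\phi$ and satisfies
$\pi(\varrho)\le B^C(\pi(\mathsf b)+e^{-B/4})$. The pseudometric
\[
 \Delta(x,x')=\sup_{|\phi|\le1}|P_B\phi(x)-P_B\phi(x')|\le2
\]
is thus bounded by the integral of $\varrho$ along any curve from $x$ to $x'$.

Let $Z,Z'$ be independent copies of a centered Gaussian element, and let $\Phi$
be Lipschitz. Integrate along $\Phi(Z\cos t+Z'\sin t)$, $0\le t\le\pi/2$. The
velocity of the rotation is independent of its position, so as
in~\cite{Pisier},
\begin{equation}\label{eq:rotation}
 \E\Delta(\Phi(Z),\Phi(Z'))\le2\Lip(\Phi)\,\E\|Z\|\ \E\varrho(\Phi(Z)).
\end{equation}

\emph{Step 2 (consecutive measures).} Index these objects by $j$, write $P^j$
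for the $j$th semigroup at time $B$, and put $\delta'=\delta+e^{-B/4}$.
By (ii), $\E\pi_j(\mathsf b_j)\le\delta$. Define
\[
 e_j(x)=\int\Delta_{j+1}(x,x')\,P^j(x,\dd x'),\qquad
 e_*(x)=\int\Delta_0(x,x')\,\pi_0(\dd x').
\]
Set $e_j=0$ if (i) fails at $j$ or $j+1$, or if (iii) fails at $j+1$.

Over a time at most $1/B$, the $j$th diffusion is a $C$-Lipschitz function of
its Brownian path in the supremum norm. By reversibility, two independent runs
of duration $t$ from one $\pi_j$-distributed point end like the two ends of a
stationary run of duration $2t$. Split $[0,B]$ into $B^2$ pieces, and
apply~\eqref{eq:rotation} and the triangle inequality. This gives
$\pi_j(e_j)\le B^C\pi_j(\varrho_{j+1})$. By (iii),
$\E\pi_{j+1}(e_j)\le B^C\delta'$.

The function $e_j$ is $\mathcal F_{j+1}$-measurable, so
\[
 \E\pi_J(e_j)=\E e_j(\theta)=\E\pi_{j+1}(e_j)\le B^C\delta'.
\]
The assumption on $\pi_0$ and~\eqref{eq:rotation} similarly give
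$\E\pi_J(e_*)=\pi_0(e_*)\le B^C\delta'$.

\emph{Step 3 (telescoping).} Outside an event of probability $CB\delta$,
conditions (i) and (iii) hold for all $j$. For $|\phi|\le1$ put
$\phi_j=P^jP^{j+1}\cdots P^J\phi$. Then $|\phi_j-\phi_{j+1}|\le e_j$ and
$|\phi_0-\pi_0(\phi_0)|\le e_*$ pointwise. Hence
\[
 \Var_{\pi_J}P^J\phi\le2\,\pi_J\bigl(|\phi_J-\pi_0(\phi_0)|\bigr)
 \le2\,\pi_J\Bigl(e_*+\sum_{j<J}e_j\Bigr).
\]
The right side is independent of $\phi$ and has mean at most $B^C\delta'$.
Together with~\eqref{eq:local}, this proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:cov}}\label{app:cov}

Call $t$ \emph{regular} if $U_t$ is $N^3$-Lipschitz and
$\df_2(\pi_t)\le N^{-20}$. Each $t$ is regular except with probability
$\poly\cdot\delta$. At a regular time, every locally Lipschitz $\phi$ with
$|\phi(x)|\le(|x|+2N^3)^2$ satisfies
\begin{equation}\label{eq:unbounded}
 \Var_{\pi_t}\phi\le3\,\pi_t(|\nabla\phi|^2)+1 .
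\end{equation}
To see this, truncate $\phi$ at $\pm N^7$ and bound the remainder
by~\eqref{eq:basic} with $p=N$. Centered $1$-Lipschitz functions satisfy the
growth condition, which proves (a).

For (b), first scale $\Psi$ and $g$ to be $1$-Lipschitz, and let $t$ be
regular. For a matrix $\mathsf M$ of unit Hilbert--Schmidt norm, part~(a)
bounds the $L^2$ norm of the gradient of $\bar\Psi^\top\mathsf M\bar g$ by $4$.
By~\eqref{eq:unbounded}, this function has variance at most $49$. For a unit
vector $e$, Cauchy--Schwarz now gives
\[
 \Bigl(\sum_i|\mathsf K^i_te|^2\Bigr)^{1/2}
 =\sup_{\mathsf M}\ \pi_t\bigl((e\cdot\bar\Psi)\,\bar\Psi^\top\mathsf M\bar g\bigr)\le14 .
\]
Undoing the scaling, $\sum_i(\mathsf K^i_t)^2\preceq196\beta_tI$ at regular
times. Whenever $U_t$ is $N^3$-Lipschitz, \eqref{eq:basic} gives the bound
$\poly\cdot\beta_tI$. Markov's inequality, applied to the integral over
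irregular times, shows that
$\int_0^1\sum_i(\mathsf K^i_t)^2\,\dd t\preceq197(\int_0^1\beta)I$ except with
probability $\poly\cdot\delta$.

It remains to use the matrix Freedman inequality in continuous
time~\cite{BGM}. If $\mathsf M_t$ is a continuous symmetric $m'\times m'$
martingale started at zero, then
$\PP(\lambda_{\max}(\mathsf M_t)>a,\ \|\langle\mathsf M\rangle_t\|\le v)\le m'e^{-a^2/(2v)}$.
This proves (b). \qed

\begin{thebibliography}{99}\small
\bibitem{BGM} E.~Bacry, S.~Ga\"iffas and J.-F.~Muzy, Concentration inequalities for matrix martingales in continuous time, \emph{Probab. Theory Related Fields} 170 (2018).
\bibitem{Bai} J.~Bai, Y.~Du, R.~Lai and Y.~Jia, A unified heat-ball framework for Fokker--Planck equations: mean-value identities, exact sampling, and error analysis, arXiv:2606.27954.
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
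\bibitem{BBD} R.~Bauerschmidt, T.~Bodineau and B.~Dagallier, Stochastic dynamics and the Polchinski equation: an introduction, \emph{Probab. Surv.} 21 (2024).
\bibitem{BJL} J.~Blanchet, J.~Jin and H.~Liu, Exact simulation of multivariate diffusions and bridges, arXiv:2610.11330.
\bibitem{BV} N.~Boffi and E.~Vanden-Eijnden, Probability flow solution of the Fokker--Planck equation, \emph{Mach. Learn.: Sci. Technol.} 4 (2023).
\bibitem{Charikar} M.~Charikar, Similarity estimation techniques from rounding algorithms, STOC 2002.
\bibitem{CRK} J.~Cohen, E.~Rosenfeld and J.~Z.~Kolter, Certified adversarial robustness via randomized smoothing, ICML 2019.
\bibitem{pCN} S.~Cotter, G.~Roberts, A.~Stuart and D.~White, MCMC methods for functions: modifying old algorithms to make them faster, \emph{Statist. Sci.} 28 (2013).
\bibitem{Eldan} R.~Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, \emph{Geom. Funct. Anal.} 23 (2013).
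\bibitem{Gallager} R.~Gallager, A simple derivation of the coding theorem and some applications, \emph{IEEE Trans. Inform. Theory} 11 (1965).
\bibitem{Gupta} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price and Z.~Xun, Diffusion posterior sampling is computationally intractable, ICML 2024.
\bibitem{HMRW} B.~Huang, S.~Mohanty, A.~Rajaraman and D.~X.~Wu, Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses, arXiv:2411.09075.
\bibitem{MLP} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A.~Nguyen and P.~von Wurstemberger, Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations, \emph{Proc. R. Soc. A} 476 (2020).
\bibitem{NW} R.~Nickl and S.~Wang, On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms, arXiv:2009.05298.
\bibitem{Pisier} G.~Pisier, Probabilistic methods in the geometry of Banach spaces, in \emph{Lecture Notes in Math.} 1206, Springer, 1986.
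\bibitem{RW} M.~R\"ockner and F.-Y.~Wang, Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups, \emph{J. Funct. Anal.} 185 (2001).
\bibitem{Shannon} C.~Shannon, Communication in the presence of noise, \emph{Proc. IRE} 37 (1949).
\bibitem{TZ} J.-P.~Tillich and G.~Z\'emor, The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel, \emph{IEEE Trans. Inform. Theory} 50 (2004).
\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{XGP} Z.~Xun, S.~Gupta and E.~Price, Posterior sampling by combining diffusion models with annealed Langevin dynamics, arXiv:2510.26324.
\bibitem{XP} Z.~Xun and E.~Price, Query lower bounds for diffusion sampling, arXiv:2604.10857.
\end{thebibliography}

\end{document}
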